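# The exact asymptotic price of monotonic feature selection under the regularized margin criterion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Feature selection; Budget constraint; Non-monotonic; Multiple kernel learning; Lower bound

## Abstract

A monotonic feature selection method serves every budget with the prefixes of one ranking. We determine how much this restriction can cost under the margin criterion of Yang, Xu, Lyu and King. Let $\kappa$ be the largest squared feature norm divided by the ridge parameter $\tau>0$. We construct standardized data on which, for a large box parameter $C$, every ranking misses the best subset at some budget by a factor $(1-o(1))(2\kappa^2)^{1/3}$ as $\kappa\to\infty$. We also prove that, for every data set and every $C$, some ranking is within $(1+o(1))(2\kappa^2)^{1/3}$ of the optimum at all budgets. Both the exponent and the constant are therefore sharp, and the same law holds for ridge regression. On the budgets where the multiple kernel learning algorithm of Yang et al. has no tie at its cutoff, its advantage over the best ranking is at most $\sqrt\kappa+O(1)$. For the squared hinge loss, the worst-case value of this advantage is $(\frac12+o(1))\sqrt\kappa$. All results concern the training criterion.

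## 1. Introduction

Many feature selection methods sort the features once and, given a budget $m$, keep the first $m$. One list then serves every budget, but no choice can be withdrawn when the budget grows. Xu, Jin, Ye, Lyu, and King (2009) and Yang, Xu, Lyu, and King (2015) call such methods *monotonic*. They propose to treat each budget separately through the problem

$$\omega_m=\min_{|S|=m}\omega(S),\tag{1}$$

where $\omega(S)$ is the optimal value of a regularized support vector machine (SVM) on the feature set $S$. Their algorithm, NMMKL, relaxes Eq. (1) to a multiple kernel learning problem. They motivate it with a three-feature example, and they bound the ratio of its criterion value to $\omega_m$.

This leaves the size of the possible gain unknown. If NMMKL were improved until it solved Eq. (1) exactly, how far ahead of the best monotonic method could it be? We measure the gain by the same ratio as their performance guarantee.

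**Definition 1** (*Price of monotonicity*). For a ranking of the $d$ features, let $R_m$ be the set of its first $m$ features. The price of monotonicity of a data set is

$$P=\min_{\text{rankings}}\ \max_{1\le m\le d}\ \frac{\omega(R_m)}{\omega_m}.$$

It has long been known that optimal subsets need not be nested (Cover & Van Campenhout, 1977). Guarantees for greedy rankings were proved by Das and Kempe (2011) and by Hu, Grubb, Bagnell, and Hebert (2016). The latter also obtained a tight factor of four in the budget when features have costs. These guarantees concern the explained variance, the analogue of $\omega(\emptyset)-\omega(S)$, and do not determine $P$. Work on convex relaxations, from Pilanci, Wainwright, and El Ghaoui (2015) to Yi and Li (2026), treats one budget at a time.

The closest results belong to incremental maximization, which asks for nested solutions that are good at every cardinality. For accountable objectives, Bernstein, Disser, Groß, and Himburg (2022) proved an upper bound of $2.618$ on the best ratio, and Disser, Klimm, Schewior, and Weckbecker (2023) a lower bound of $2.246$. For submodular objectives, Bienkowski et al. (2026) obtained $1.373$ and $1.25$. The objective $1/\omega$ belongs to neither class. It does fall in the wider class of $\beta$-accountable objectives of Disser and Weckbecker (2025), for which the best ratio has order $1/\beta$. As explained in Section 2, their theorem gives $P=O(\kappa)$, where $\kappa$ bounds the squared feature norms in units of the ridge parameter. We know of no earlier bound on $P$ that is sublinear in $\kappa$ and independent of the dimensions.

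In this paper, we show that the worst-case price is

$$(1+o(1))\,(2\kappa^2)^{1/3}\qquad(\kappa\to\infty).$$

The **lower bound** is an explicit data set with four groups of features and a large box parameter. It applies to every ranking, whatever the computation used to find it. The **upper bound** holds for all data, so no non-monotonic method can gain more. Its ranking is assembled from optimal subsets, and we do not claim that it can be found efficiently. We then show that NMMKL gains only $O(\sqrt\kappa)$ on the budgets where its scores determine its output, and that this order is attained.

Section 2 gives the two bounds for classification. Section 3 treats NMMKL, Section 4 treats regression, and Section 5 concludes. The longer proofs are in the appendices.

## 2. The price of monotonicity for classification

Let $\mathbf x_1,\dots,\mathbf x_d\in\mathbb R^N$ be the features, forming the rows of $\mathbf X$. Let $\mathbf y\in\{-1,+1\}^N$ contain both labels. Fix $\tau>0$ and $C\in(0,\infty]$. The *score* of feature $i$ at a dual vector $\alpha$ is $s_i(\alpha)=((\alpha\circ\mathbf y)^\top\mathbf x_i)^2$, where $\circ$ is the entrywise product. The criterion of Yang et al. (2015, Eq. (3)) is

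$$\omega(S)=\max_{\alpha^\top\mathbf y=0,\ 0\le\alpha\le C}F_S(\alpha),\qquad F_S(\alpha)=2\alpha^\top\mathbf 1-\tau\|\alpha\|^2-\sum_{i\in S}s_i(\alpha).\tag{2}$$

It is positive and does not increase when $S$ grows. Throughout, we assume

$$\|\mathbf x_i\|^2\le\kappa\tau\quad(1\le i\le d),\qquad\text{and write } K=\kappa+2.\tag{3}$$

For standardized features, which have mean zero and variance one, we can take $\kappa=N/\tau$.

By SVM duality, $\omega(S)$ is the minimum, over $b\in\mathbb R$ and $\mathbf w$ supported on $S$, of

$$J(\mathbf w,b)=\|\mathbf w\|^2+\sum_{l=1}^N\ell\big(1-y_l((\mathbf X^\top\mathbf w)_l+b)\big),\qquad \ell(r)=\max_{0\le a\le C}(2ar-\tau a^2).$$

The loss $\ell$ is nonnegative and convex, and its derivative is $(2/\tau)$-Lipschitz. For $C=\infty$ it is the squared hinge loss $r_+^2/\tau$. With $\|\mathbf u\|_X^2=\|\mathbf u\|^2+\|\mathbf X^\top\mathbf u\|^2/\tau$, we therefore have

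$$J(\mathbf u,b)\le J(\mathbf w,b)+\nabla_{\mathbf w}J(\mathbf w,b)^\top(\mathbf u-\mathbf w)+\|\mathbf u-\mathbf w\|_X^2.\tag{4}$$

In the next two lemmas, $|S|=m\ge1$ and $(\mathbf w,b)$ is optimal for $S$. The gradient vanishes on $S$, so for $\mathbf u$ supported on $S$,

$$J(\mathbf u,b)\le\omega(S)+\|\mathbf u-\mathbf w\|_X^2.\tag{5}$$

We also use $\|\mathbf w\|_1^2\le m\|\mathbf w\|^2\le m\,\omega(S)$, and $\|\mathbf e_i\|_X^2\le1+\kappa$ for the coordinate vectors $\mathbf e_i$.

The first lemma keeps a few features of $S$. It is Maurey's sampling argument (Pisier, 1981; Shalev-Shwartz, Srebro, & Zhang, 2010) with a slight shrinkage.

**Lemma 1.** *For $0\le j<m$, some $U\subseteq S$ with $|U|\le j$ has $\omega(U)\le Km\,\omega(S)/(j+1)$.*

**Proof.** If $\mathbf w=0$, take $U=\emptyset$. Otherwise let $Z=\|\mathbf w\|_1\operatorname{sign}(w_i)\mathbf e_i$ with probability $|w_i|/\|\mathbf w\|_1$. Then $\mathbb EZ=\mathbf w$, and $\sigma^2=\mathbb E\|Z\|_X^2$ satisfies $\|\mathbf w\|_X^2\le\sigma^2\le(1+\kappa)m\,\omega(S)$. Take independent copies of $Z$ and put $\mathbf u=(Z_1+\dots+Z_j)/(j+1)$. Then

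$$\mathbb E\|\mathbf u-\mathbf w\|_X^2=\frac{\|\mathbf w\|_X^2+j(\sigma^2-\|\mathbf w\|_X^2)}{(j+1)^2}\le\frac{\sigma^2}{j+1}.$$

Apply Eq. (5) and $1\le m/(j+1)$. ■

The second lemma is useful when almost all of $S$ is kept. Its deletion step comes from unequal probability sampling (Tillé, 1996; Cohen, Duffield, Kaplan, Lund, & Thorup, 2011).

**Lemma 2.** *For $1\le j\le m$, let $E_j=Km(m-j)/j^2$.*

*(i) There is an ordering of $S$ whose prefixes $U_j$ satisfy $\omega(U_j)\le(1+E_j)\,\omega(S)$ for all $j$.*

*(ii) For each $j$, there is a random vector $\mathbf u$, supported on at most $j$ features of $S$, with $\mathbb E\mathbf u=\mathbf w$ and $\mathbb E\|\mathbf u-\mathbf w\|_X^2\le E_j\,\omega(S)$.*

**Proof.** Start from $\mathbf u=\mathbf w$ and delete one feature at a time, preserving $\|\mathbf u\|_1$. Suppose that $k+1\ge2$ features remain. If one has weight zero, delete it. Otherwise choose $\theta>0$ with $\sum_i\min(1,|u_i|/\theta)=k$. Then $\theta\le\|\mathbf w\|_1/k$, and $p_i=1-\min(1,|u_i|/\theta)$ is a probability vector on the remaining features.

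Put $\bar u_i=\operatorname{sign}(u_i)\max(|u_i|,\theta)$ on these features, draw $I$ from $p$, and set

$$\mathbf u'=\bar{\mathbf u}-\theta\operatorname{sign}(u_I)\mathbf e_I.$$

Then $u'_I=0$, so feature $I$ can be deleted. Moreover $\mathbb E\mathbf u'=\mathbf u$, $\|\mathbf u'\|_1=\|\mathbf u\|_1$, and

$$\mathbb E\|\mathbf u'-\mathbf w\|_X^2\le\|\mathbf u-\mathbf w\|_X^2+K\theta^2\le\|\mathbf u-\mathbf w\|_X^2+Km\,\omega(S)/k^2.$$

Summing over $k=j,\dots,m-1$ proves (ii). For (i), choose at each step an outcome no worse than the mean, list the features in reverse order of deletion, and apply Eq. (5). ■

These two lemmas limit the gain of every non-monotonic method.

**Theorem 1.** *For all data, $\tau>0$ and $C\in(0,\infty]$ satisfying Eq. (3),*

$$P\le(2\kappa^2)^{1/3}+O(\kappa^{1/3}\log\kappa)\qquad(\kappa\to\infty),$$

*with an absolute implied constant.*

Appendix A contains the proof.

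The matching example uses groups of features whose noise cancels only when the whole group is present. The next lemma lets us prescribe the size $m_g$ and the value $V_g$ of each group. A third parameter $\pi_g$ decides whether the noise mainly hurts small parts of the group or nearly complete parts. It is needed because the loss is one-sided.

**Lemma 3.** *Partition the features into groups $G_g$ of sizes $m_g\ge2$. Let $0<\varepsilon<1$ and $\pi_g\in[0,1]$, and let $V_\emptyset,V_g>0$ satisfy $V_g/m_g\le\varepsilon\kappa V_\emptyset/2$. There are $\gamma>0$ and a data set with centered features, $\tau=2$ and $\|\mathbf x_i\|^2=\kappa\tau$, with the following property. For all $C\ge N/\tau$, the function $f=1/(\gamma\omega)$ satisfies*

$$f(G_g)\ge V_g,\qquad f(S)\le V_\emptyset+\sum_g\phi_g\!\left(\frac{|S\cap G_g|}{m_g}\right)\quad\text{for all }S,\tag{6}$$

*where*

$$\phi_g(\xi)=\frac{V_g\,\xi}{1+(1-\varepsilon)\kappa(1-\xi)\big(\pi_g(1-\xi)+(1-\pi_g)\xi\big)}.$$

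The data are constructed in Appendix B. We apply the lemma with the parameters in Table 1.

**Table 1.** The four groups. Here $q=\kappa^{1/15}$, $M=\lceil q^7\rceil$ and $V_\emptyset=1/q$. The ratio to be excluded is $r\kappa^{2/3}=rq^{10}$.

| $g$ | $m_g$ | $V_g$ | $\pi_g$ | $V_g/(rq^{10})$ |
|---|---|---|---|---|
| 0 | $M$ | $(1-\varepsilon)q^{10}/r$ | $\varepsilon$ | $(1-\varepsilon)/r^2$ |
| 1 | $\lceil(1+\varepsilon)M\rceil$ | $q^{14}$ | $\varepsilon$ | $q^4/r$ |
| 2 | $m_1+\lceil M/q^2\rceil$ | $q^{16}$ | $\varepsilon$ | $q^6/r$ |
| 3 | $\lceil(2-\varepsilon)M\rceil$ | $q^{20}$ | $1$ | $q^{10}/r$ |

**Theorem 2.** *Fix $0<r<2^{1/3}$. For all sufficiently large $\kappa$, there is a data set with $O(\kappa^{7/15})$ standardized features such that, for $\tau=N/\kappa$ and every $C\in[\kappa,\infty]$,*

$$P>r\kappa^{2/3}.$$

Appendix C contains the proof, whose outline is as follows. A ranking has room to nearly complete only one group before budget $m_3$. To have ratio $\rho=r\kappa^{2/3}$, it must choose $G_1$, and it can then give only about $\rho M/\kappa$ early positions to other groups. Even if all of them go to $G_3$, they yield about $\rho V_3/(2\kappa^2)$ at budget $m_0$. The value required there is about $V_3/\rho^2$, which forces $\rho^3$ to be at least about $2\kappa^2$.

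**Corollary 1.** *The supremum of $P$ over all data, $\tau$ and $C$ satisfying Eq. (3) is $(1+o(1))(2\kappa^2)^{1/3}$ as $\kappa\to\infty$.*

**Remark.** A set function $f$ is $\beta$-accountable if every $S$ has an ordering whose $j$th prefix has value at least $\beta jf(S)/|S|$ for all $j$. Since $\sum_{k\ge j}k^{-2}\le2/j$, the proof of Lemma 2 shows that $1/\omega$ has this property with $\beta=1/(3K)$. Taking half of $G_3$ shows that $\beta=O(1/\kappa)$ on our example. Accountability alone thus yields only $P=O(\kappa)$. Theorem 1 also uses the fact that a nearly complete set loses much less than a factor $K$.

**Remark.** Small examples cannot display the full gain, because $P\le\sqrt{Kd}$. Indeed, Lemma 1 gives $\omega(\emptyset)\le Kd\,\omega_d$. Start the ranking with an optimal set for the first budget $m$ at which $\omega_m<\omega(\emptyset)/\sqrt{Kd}$. The empty set suffices before $m$, and this set suffices from $m$ on. If there is no such $m$, any ranking will do.

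## 3. The gain of the multiple kernel learning algorithm

At budget $m$, NMMKL maximizes

$$F_m(\alpha)=\min_{|S|=m}F_S(\alpha)$$

over the feasible set of Eq. (2). This is Eq. (8) of Yang et al. (2015) with the auxiliary variables eliminated. The maximizer $\alpha^{(m)}$ is unique by strict concavity, and the algorithm returns $m$ features with the largest scores $s_i(\alpha^{(m)})$.

Call $m$ *tie-free* if $m=d$ or the $m$th largest score strictly exceeds the next. These are exactly the budgets at which the scores determine the output. The next lemma contains the familiar exactness test for Boolean relaxations (cf. Pilanci et al., 2015, and Corollary 1 of Yang et al., 2015).

**Lemma 4.** *A budget $m$ is tie-free with output $S$ if and only if $|S|=m$ and, at the maximizer of $F_S$, every score in $S$ exceeds every score outside $S$. In that case*

$$\omega(T)\ge\frac m{|T|}\,\omega(S)\qquad\text{whenever }|T|\ge m.\tag{7}$$

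*In particular, $\omega(S)=\omega_m$.*

**Proof.** If $m$ is tie-free with output $S$, then $F_m=F_S$ near $\alpha^{(m)}$. Hence $\alpha^{(m)}$ maximizes the concave function $F_S$. Conversely, suppose that the maximizer $\alpha$ of $F_S$ separates the scores. Then $F_m\le F_S\le F_S(\alpha)=F_m(\alpha)$ on the feasible set, so $\alpha=\alpha^{(m)}$.

For Eq. (7), put $\theta=m/|T|$. As $S$ holds the largest scores, $\theta\sum_{i\in T}s_i(\alpha)\le\sum_{i\in S}s_i(\alpha)$. Therefore $\omega(T)\ge F_T(\theta\alpha)\ge\theta F_S(\alpha)$. ■

Define $P_{\rm tf}$ as in Definition 1, with the maximum restricted to tie-free budgets. By Lemma 4, it is the advantage of NMMKL over the best ranking on those budgets. Algorithm 1 turns the outputs of NMMKL into one ranking by the standard device of geometrically growing blocks (e.g., Bernstein et al., 2022).

**Algorithm 1** A ranking for the tie-free budgets

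Input:

- the training data, $\tau$ and $C$
- a growth factor $L\ge3$

Procedure:

- Let $m_1$ be the smallest tie-free budget. While possible, let $m_{k+1}$ be the smallest tie-free budget exceeding $Lm_k$.
- Let $S_k$ be the output of NMMKL at budget $m_k$.
- List $S_1,S_2,\dots$, each in the order of Lemma 2(i).
- Delete repeated occurrences and append the unused features.

**Theorem 3.** *Under Eq. (3), the following hold as $\kappa\to\infty$.*

*(a) For every $C$, $P_{\rm tf}\le\sqrt\kappa+O(1)$, and Algorithm 1 with $L=1+\sqrt K$ achieves this bound.*

*(b) For $C=\infty$, $P_{\rm tf}\le\frac12\sqrt\kappa+O(\kappa^{1/4})$.*

*(c) For $C=\infty$, there are data sets with $P_{\rm tf}\ge(\frac12-o(1))\sqrt\kappa$.*

**Proof of (a) and (b).** Deleting repetitions can only enlarge each prefix, so we analyze the list before deletion. Every tie-free budget $t$ lies in some interval $[m_k,Lm_k]$. Put $m=m_k$, $\delta=1/(L-1)$ and $W=m_1+\dots+m_{k-1}\le\delta m$.

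If $t\ge m+W$, the first $t$ entries contain $S_k$, and Eq. (7) bounds the ratio by $t/m\le L$. Otherwise $k\ge2$ and $t\le(1+\delta)m$. The first $t$ entries then contain $S_{k-1}$ and the set $U$ of the first $j=m-W$ features of $S_k$. By Eq. (7), the ratio is at most

$$(1+\delta)\,\omega(S_{k-1}\cup U)/\omega(S_k).\tag{8}$$

Lemma 2(i) bounds this by $(1+\delta)(1+K\delta/(1-\delta)^2)$. Taking $L=1+\sqrt K$ proves (a).

For (b), take $L=1+\sqrt K/2$ and choose $U$ differently. Let $R=m_k/m_{k-1}>L$. Then $W\le(1+\delta)m/R$, so $E_j\le K/R+O(1)$. Also, Eq. (7) gives $\omega(S_{k-1})\le R\,\omega(S_k)$.

Let $(\mathbf w',b')$ and $(\mathbf w,b)$ be optimal for $S_{k-1}$ and $S_k$, and take $\mathbf u$ from Lemma 2(ii) for $S_k$. When $C=\infty$, the function $\sqrt J$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. Together with Eq. (4) and $\mathbb E\mathbf u=\mathbf w$, this gives, for $0\le\theta\le1$,

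$$\frac{\mathbb E\,J\big(\theta(\mathbf w',b')+(1-\theta)(\mathbf u,b)\big)}{\omega(S_k)}\le(\theta\sqrt R+1)^2+(1-\theta)^2\frac KR+O(1).$$

For $\theta=K/(K+R^2)$ we have

$$\theta^2R+(1-\theta)^2\frac KR=\frac{KR}{K+R^2}\le\frac{\sqrt K}2,$$

and hence $\theta\sqrt R\le K^{1/4}$. Fix an outcome $\mathbf u$ no worse than the mean, and order $S_k$ so that $U$ contains its support. Then Eq. (8) is at most $\sqrt K/2+O(K^{1/4})$. ■

Part (c) is proved in Appendix D.

**Remark.** On the data of Theorem 2, one ranking is within $O(\sqrt\kappa)$ of the optimum on all tie-free budgets. That ranking must lose a factor of order $\kappa^{2/3}$ somewhere, so it does so at a budget where the scores of NMMKL tie. The full gain over this ranking is available only at budgets where the scores leave the selection undecided.

## 4. The price of monotonicity for regression

Consider more generally

$$\omega(S)=\min_{\operatorname{supp}\mathbf w\subseteq S,\ b}\ \|\mathbf w\|^2+\sum_{l=1}^N\ell_l\big((\mathbf X^\top\mathbf w)_l+b\big),\tag{9}$$

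where each $\ell_l$ is nonnegative and convex with a $(2/\tau)$-Lipschitz derivative. We assume that the minima are attained and positive. Ridge regression with a nonconstant response is the case $\ell_l(u)=(u-y_l)^2/\tau$.

The support vector regression criterion of Yang et al. (2015, Eq. (19)) takes this form once $\tau$ times the squared norm of the dual vector is subtracted from its objective, as in classification. For tube width $\varepsilon_0\ge0$, the loss is then $\ell(y_l-u-\varepsilon_0)+\ell(u-y_l-\varepsilon_0)$. We make no claim for the version with $\tau=0$.

**Theorem 4.** *Under Eq. (3), the bound of Theorem 1 holds for every criterion of the form (9). For ridge regression, the supremum of $P$ is $(1+o(1))(2\kappa^2)^{1/3}$ as $\kappa\to\infty$.*

**Proof.** Eqs. (4) and (5) and the inequality $\|\mathbf w\|^2\le\omega(S)$ remain valid, and so do Lemmas 1 and 2. Appendix A uses only these lemmas and the fact that $\omega$ is positive and nonincreasing.

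For the lower bound, use the data of Lemma 3 with the labels as responses. The squared loss dominates the classification loss, so the upper bound in Eq. (6) persists. The weights that prove $f(G_g)\ge V_g$ in Appendix B fit every label exactly, so that bound persists too. Appendix C derives the ratio from Eq. (6) alone. ■

## 5. Conclusion

Under the regularized margin criterion, the largest possible advantage of non-monotonic selection over the best ranking is asymptotically $(2\kappa^2)^{1/3}$. On the budgets where NMMKL has no tie, the largest advantage has order $\sqrt\kappa$.

Two questions remain. Our examples need a large box parameter, and the sharp constant for a fixed product $C\tau$ may be smaller. It would also be useful to know how much of the gap in the training criterion can appear in the test error.

## Appendix A. Proof of Theorem 1

Put

$$\rho_0=(2K^2)^{1/3},\qquad\delta=(2/K)^{1/3},\qquad\eta=3\delta\ln K,\qquad\rho=(1+\eta)^2\rho_0.$$

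Thus $K\delta=\rho_0$ and $2K/\rho_0^2=\delta$. Take $K$ large enough that

$$12\delta\le\eta\le\tfrac12,\qquad16/\rho\le\delta,\qquad e+\frac{(1+\eta)\rho_0}{(1-\delta)^2}\le\rho.$$

We prove $P\le\rho$, which implies the theorem.

**Notation.** For integers $t\ge0$, let $v_t=\max_{|S|\le t}1/\omega(S)$. This sequence is nondecreasing and is constant from $t=d$ on.

A *schedule* is a finite list of features, with repetitions allowed. Its *value* is $1/\omega$ of the set of its entries. It is *good* if, for every $t$ up to its length, its first $t$ entries have value at least $v_t/\rho$. The empty schedule is good.

For $0<a\le v_d$, let $\Lambda(a)$ be the least length of a good schedule of value at least $a$, or $\infty$ if there is none. It suffices to show $\Lambda(v_d)<\infty$. Deleting repetitions from such a schedule and appending the unused features then gives the required ranking.

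For $0<a\le v_d$ and integers $t\ge1$, define

$$n(a)=\min\{t\ge0:v_t\ge a\},\qquad h(a)=\min_{t\ge1:\ v_t\ge a}\frac{at}{v_t},\qquad H(t)=t\max_{s\ge t}\frac{v_s}s.$$

Note that $v_t\le H(t)\le v_d$. We use four facts.

- **(F1)** $h(\theta a)\le\theta h(a)$ for $0<\theta\le1$.
- **(F2)** $h(\theta H(t))\le\theta t$ for $0<\theta\le1$.
- **(F3)** $v_s\le\lambda H(t)$ whenever $\lambda\ge1$ and $s\le\lambda t$.
- **(F4)** $n(a)\le Kh(a)$.

Facts (F1) and (F3) follow from the definitions. For (F2), let $s$ attain the maximum in $H(t)$. Then $v_s\ge H(t)$, so $h(\theta H(t))\le\theta H(t)s/v_s=\theta t$. For (F4), let $t\le d$ attain $h(a)$, and put $j=\lfloor Kh(a)\rfloor$. If $j\ge t$, then $v_j\ge a$. If $j<t$, Lemma 1 gives $v_j\ge(j+1)v_t/(Kt)\ge a$.

**Two ways to extend a schedule.** The first applies when the value already reached suffices until a new set is complete.

**Lemma 5.** *If $\Lambda(a)+t\le s$ and $v_s\le\rho a$, then $\Lambda(v_t)\le\Lambda(a)+t$.*

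**Proof.** Append an optimal set of at most $t$ features to a schedule attaining $\Lambda(a)$. Every new prefix has length at most $s$ and value at least $a\ge v_s/\rho$. ■

The second applies when the new set is needed before it is complete.

**Lemma 6.** *If $\Lambda(a/\rho)\le\delta\,n(a)$, then $\Lambda(a)\le(1+\eta)\,n(a)$.*

**Proof.** Let $T=n(a)$. The case $T=0$ is trivial. Otherwise put $\Delta=\delta T$, and take a good schedule of length $W\le\Delta$ and value at least $a/\rho$. Choose $m\ge T$ to maximize $v_me^{-m/\Delta}$. Then $m\le d$ and

$$v_t\le v_me^{(t-m)/\Delta}\qquad(t\ge T).\tag{10}$$

Lemma 1 gives $v_m\le K(m/T)v_T$. Together with Eq. (10) at $t=T$, this yields

$$\frac{m-T}\Delta\le\ln K+\ln\frac mT\le\ln K+\frac{m-T}T.$$

Hence $m-T\le2\Delta\ln K$, and $W+m\le(1+\eta)T$.

Append an optimal $m$-set in the order of Lemma 2(i). The final value is at least $v_m\ge a$, and it remains to check that the schedule is good. For $W<t<T$ we have $v_t<a$, so the old value suffices.

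For $T\le t\le W+m$, put $j=t-W$ and $x=(m-t)/\Delta$. Then $j\ge(1-\delta)T$, $x\ge-1$ and $m-j\le(1+x)\Delta$. By Eq. (10) and Lemma 2(i), the ratio of $v_t$ to the value of the first $t$ entries is at most

$$e^{-x}\left(1+\frac{Km(1+x)\Delta}{j^2}\right)\le e+\frac{(1+\eta)K\delta}{(1-\delta)^2}\le\rho,$$

where we used $(1+x)e^{-x}\le1$. ■

**The induction.** We prove, by induction on $m=n(a)$, that

$$\Lambda(a)\le(1+\eta)Kh(a)\qquad(0<a\le v_d).\tag{11}$$

For $m=0$ we have $\Lambda(a)=0$. Let $m\ge1$. By (F4), the induction hypothesis gives Eq. (11) for every level $a'$ with $Kh(a')<m$.

Let $1\le t\le2m$ and $0<c\le12$. By (F2),

$$Kh\big(cH(t)/\rho^2\big)\le Kct/\rho^2\le12\delta m<m.$$

The hypothesis therefore applies, and gives

$$\Lambda\!\left(\frac{cH(t)}{\rho^2}\right)\le\frac{(1+\eta)Kct}{\rho^2}\le\frac{c\,\delta t}{2(1+\eta)^2}.\tag{12}$$

Call $t\ge1$ *hard* if $v_t\ge12H(t)/\rho$. Call every other $t\ge0$ *easy*, including $t=0$. Eq. (12) with $c=12$ shows that

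$$\Lambda(v_t/\rho)\le\eta t/2\qquad\text{for easy }t\le2m.\tag{13}$$

For $t=0$ this holds because the empty schedule has value $v_0$.

*Step 1. If $s\le2m$ is hard and $s-1$ is easy, then $\Lambda(v_s)\le3s$.*

Put $a'=(2+\eta)H(s)/\rho\le v_s$ and $T=n(a')\le s$. We first show that $\Lambda(a')\le(1+\eta)s$.

If $T\ge s/(1+\eta)$, Eq. (12) with $c=2+\eta$ gives $\Lambda(a'/\rho)\le\delta s/(1+\eta)\le\delta T$. Lemma 6 then gives the bound.

If $T<s/(1+\eta)$, Eq. (13) gives

$$\Lambda(v_{s-1}/\rho)+T<\frac{\eta s}2+\frac s{1+\eta}\le s.$$

The left side is an integer, hence at most $s-1$. Lemma 5 gives $\Lambda(a')\le\Lambda(v_T)\le s-1$.

In both cases $\Lambda(a')+s\le(2+\eta)s$. By (F3), every $t\le(2+\eta)s$ has $v_t\le(2+\eta)H(s)=\rho a'$. Lemma 5 now gives $\Lambda(v_s)\le(2+\eta)s\le3s$.

*Step 2. Every hard $t\le2m$ has $\Lambda(v_t)\le4t$.*

We use an inner induction on $t$. Let $s\ge1$ be the least integer such that $s,\dots,t$ are all hard. If $s>t/2$, put $k=s$, so that $\Lambda(v_k)\le3t$ by Step 1. Otherwise put $k=\lfloor t/2\rfloor\ge s$, so that $\Lambda(v_k)\le2t$ by the inner hypothesis.

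In both cases $k$ is hard and $t\le3k$. By (F3), $v_{4t}\le12H(k)\le\rho v_k$. Since $\Lambda(v_k)+t\le4t$, Lemma 5 gives the claim.

*Step 3. $\Lambda(a)\le8m$.*

If $2m$ is hard, then $\Lambda(a)\le\Lambda(v_{2m})\le8m$ by Step 2. If $2m$ is easy, Eq. (13) gives $\Lambda(v_{2m}/\rho)+m\le2m$. Lemma 5 then gives $\Lambda(a)\le\Lambda(v_m)\le2m$.

*Step 4. Eq. (11) holds for $a$.*

If $Kh(a)\ge8m$, this follows from Step 3. Otherwise (F1) gives $Kh(a/\rho)<8m/\rho<m$. By the induction hypothesis, $\Lambda(a/\rho)\le16m/\rho\le\delta m$. Lemma 6 and (F4) give

$$\Lambda(a)\le(1+\eta)m\le(1+\eta)Kh(a).$$

This completes the induction. In particular $\Lambda(v_d)<\infty$. ■

## Appendix B. Proof of Lemma 3

**The data.** Let $n_0\ge2d$ be a large integer, and put

$$n=n_0+2d,\qquad\gamma=\frac1{n_0V_\emptyset},\qquad a_g=\sqrt{\frac{\gamma V_g}{m_g}},\qquad c_g=\sqrt{\frac{\kappa-na_g^2}{1-1/m_g}}.$$

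The hypothesis gives $na_g^2\le\varepsilon\kappa$, so $(1-\varepsilon)\kappa\le c_g^2\le2\kappa$.

We define an $n\times d$ matrix $\mathbf Z$. It has $n_0$ *clean* rows and two *noise* rows, $(k,-)$ and $(k,+)$, for each feature $k$. For $i\in G_g$, all entries of column $\mathbf z_i$ equal $a_g$, except that for $k\in G_g$,

$$Z_{(k,-),i}=a_g-c_g\sqrt{\pi_g}\left(\mathbb 1_{i=k}-\frac1{m_g}\right),\qquad Z_{(k,+),i}=a_g+c_g\sqrt{1-\pi_g}\left(\mathbb 1_{i=k}-\frac1{m_g}\right).$$

The terms in parentheses sum to zero over $k\in G_g$, and also over $i\in G_g$. In particular,

$$\|\mathbf z_i\|^2=na_g^2+c_g^2(1-1/m_g)=\kappa.$$

Each row $\mathbf z$ gives two examples, $(\mathbf z,+1)$ and $(-\mathbf z,-1)$. Thus $N=2n$, the features are centered, and $\|\mathbf x_i\|^2=2\kappa=\kappa\tau$.

**A complete group.** Take $w_i=1/(m_ga_g)$ on $G_g$ and $b=0$. Every margin equals one, so $\omega(G_g)\le\|\mathbf w\|^2=1/(\gamma V_g)$.

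**An arbitrary set.** For a probability vector $\mathbf p$ on the rows, let

$$Q=\|\mathbf p\|^2+\sum_{i\in S}(\mathbf p^\top\mathbf z_i)^2.$$

Give both examples of row $l$ the dual weight $p_l/(2Q)$. These weights are balanced between the labels. They are at most $n/2\le C$, because $Q\ge1/n$. Their objective value in Eq. (2) is $1/Q$, and so $1/\omega(S)\le Q$.

It remains to choose $\mathbf p$. For each group, put $\xi=|S\cap G_g|/m_g$ and

$$D=c_g^2(1-\xi)\big(\pi_g(1-\xi)+(1-\pi_g)\xi\big),\qquad\lambda=\frac{a_g}{1+D}.$$

Set

$$p_{(k,-)}=\lambda c_g\sqrt{\pi_g}\,(1-\xi)\quad(k\in G_g\cap S),\qquad p_{(k,+)}=\lambda c_g\sqrt{1-\pi_g}\,\xi\quad(k\in G_g\setminus S),$$

and give the other noise rows weight zero. Each weight is at most $a_gc_g$, which tends to zero as $n_0\to\infty$. For large $n_0$, the noise weights therefore sum to at most one for every $S$. Spread the remaining mass evenly over the clean rows, which adds at most $1/n_0=\gamma V_\emptyset$ to $\|\mathbf p\|^2$.

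For $i\in S\cap G_g$,

$$\mathbf p^\top\mathbf z_i=a_g-\lambda c_g^2\pi_g(1-\xi)^2-\lambda c_g^2(1-\pi_g)\xi(1-\xi)=a_g-\lambda D=\lambda.$$

The squared weights on the noise rows of $G_g$ sum to $m_g\xi\lambda^2D$. The total contribution of this group to $Q$ is thus

$$m_g\xi\lambda^2(1+D)=\frac{\gamma V_g\xi}{1+D}\le\gamma\phi_g(\xi).$$

Summing over the groups proves Eq. (6). ■

## Appendix C. Proof of Theorem 2

Fix $0<\varepsilon<1/10$ with

$$r^3<\frac{(2-\varepsilon)(1-\varepsilon)^4}{1+\varepsilon}.\tag{14}$$

All asymptotics below are for $q\to\infty$, with constants depending on $r$ and $\varepsilon$.

The parameters of Table 1 satisfy $V_g/m_g\le q^{13}\le\varepsilon\kappa V_\emptyset/2$ for large $q$, so Lemma 3 applies. Replacing $(\mathbf X,\tau,C)$ by $(\sigma\mathbf X,\sigma^2\tau,C/\sigma^2)$ divides $\omega$ by $\sigma^2$ and preserves all ratios. We may therefore standardize the features. Then $\tau=N/\kappa$, and the condition $C\ge N/\tau$ becomes $C\ge\kappa$.

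The formula for $\phi_g$ gives $\phi_g\le V_g$ and the following bounds:

$$\phi_g(\xi)=O(\xi V_g/\kappa)\qquad\text{for all }g,\text{ if }\xi\le1-\varepsilon/5,\tag{15}$$

$$(1-\xi)\,\phi_g(\xi)\le\frac{V_g}{(1-\varepsilon)^2\kappa}\qquad\text{if }\pi_g=\varepsilon,\tag{16}$$

$$\phi_3(\xi)\le\frac{q^5\xi}{(1-\varepsilon)(1-\xi)^2}\qquad\text{if }\xi<1.\tag{17}$$

Suppose that a ranking has ratio at most $rq^{10}$ at the four budgets $m_0<m_1<m_2<m_3$. By Eq. (6), $f(R_{m_g})$ is at least the entry in the last column of Table 1. Write $\xi_g(t)=|R_t\cap G_g|/m_g$, and call $\phi_g(\xi_g(t))$ the *contribution* of group $g$ at budget $t$.

*Step 1. Exactly one group is nearly completed.* At $m_2$ the required value is $q^6/r$, while a group covered by Eq. (15) contributes $O(q^5)$. Hence some group $g^*$ has $\xi_{g^*}(m_2)>1-\varepsilon/5$. Since $m_2/m_3<2/3$, we have $g^*\ne3$.

Let $W(t)=|R_t\setminus G_{g^*}|$, which is nondecreasing in $t$. For large $q$,

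$$W(m_3)\le m_3-(1-\varepsilon/5)M\le(1-\varepsilon/5)M.$$

Every group has at least $M$ features, so Eq. (15) applies to all other groups at all $t\le m_3$. Their total contribution is

$$O\big(q^5\,W(t)/M\big).\tag{18}$$

*Step 2. $g^*\ne0$.* Otherwise $f(R_{m_3})\le(1-\varepsilon)q^{10}/r+O(q^5)$, which is below the required $q^{10}/r$.

*Step 3. $g^*\ne2$.* Suppose that $g^*=2$. By Eq. (18), group 2 contributes at least $(1-o(1))q^6/r$ at $m_2$. Eq. (16) gives

$$W(m_2)/m_2=1-\xi_2(m_2)=O(q^{-5}).$$

By Eq. (18), the other groups then contribute $O(1)$ at $m_1$. Also $1-\xi_2(m_1)\ge(m_2-m_1)/m_2=\Omega(q^{-2})$, so group 2 contributes $O(q^3)$ at $m_1$ by Eq. (16). The total is below the required $q^4/r$.

*Step 4. Few early positions lie outside $G_1$.* We now know that $g^*=1$. Group 1 contributes at least $(1-o(1))q^6/r$ at $m_2$, so Eq. (16) gives $1-\xi_1(m_2)=O(q^{-7})$. Hence

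$$W(m_1)\le W(m_2)=m_2-m_1\xi_1(m_2)=O(M/q^2).$$

By Eq. (18), the other groups contribute $O(q^3)$ at $m_1$. Group 1 must therefore contribute at least $(1-o(1))q^4/r$ there. A second use of Eq. (16) gives

$$\frac{W(m_1)}{m_1}=1-\xi_1(m_1)\le(1+o(1))\frac{r\,q^{-5}}{(1-\varepsilon)^2}.\tag{19}$$

*Step 5. The ranking fails at $m_0$.* Since $\xi_1(m_0)\le1/(1+\varepsilon)$, group 1 contributes $O(1/q)$ by Eq. (15). Groups 0 and 2 contribute $O(q^{-4})$ by Eqs. (15) and (19). Finally, $\xi_3(m_0)\le W(m_1)/m_3$. Eqs. (17) and (19) now give

$$\frac{1-\varepsilon}{r^2}\le f(R_{m_0})\le\frac{r(1+\varepsilon)}{(2-\varepsilon)(1-\varepsilon)^3}+o(1).$$

For large $q$ this contradicts Eq. (14). The number of features is $O(M)=O(\kappa^{7/15})$. ■

## Appendix D. Proof of Theorem 3(c)

**The data.** Fix $0<\varepsilon<1/10$ and put $R=\lceil\sqrt\kappa\rceil$. Use the construction of Appendix B, with $\kappa-1$ in place of $\kappa$, for two groups with

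$$m_0=2,\quad m_1=2R,\quad V_0=1,\quad V_1=(1-\varepsilon)^2R,\quad V_\emptyset=\kappa^{-3/4},\quad\pi_0=\pi_1=\varepsilon.$$

The hypothesis of Lemma 3 holds for large $\kappa$. We have $a_0^2=\gamma/2$, $a_1=(1-\varepsilon)a_0$ and $\gamma n\ge\kappa^{3/4}$. Take $n_0$ so large that $\gamma\le R^{-1/2}$.

Append $n'=\lceil R^{-1/2}/\gamma\rceil$ new rows, each again giving two examples. Their entries are $0$ on $G_0$ and $a'=(1-2\varepsilon)a_0$ on $G_1$. Then

$$R^{-1/2}\le\gamma n'\le2R^{-1/2}.$$

Each $\|\mathbf z_i\|^2$ grows by at most one, so Eq. (3) holds. Adding examples cannot decrease $\omega$, so the upper bound in Eq. (6) still holds.

Weights $1/(2a_0)$ on $G_0$ give $\omega(G_0)\le1/\gamma+n'$. Weights $1/(2Ra')$ on $G_1$ give margin at least one on every row. Hence

$$f(G_0)\ge1-o(1),\qquad f(G_1)\ge(1-2\varepsilon)^2R.\tag{20}$$

**Both budgets are tie-free.** For $\mathbf w$ supported on $S$, put $\mathbf r=(\mathbf 1-\mathbf Z\mathbf w)_+$. Suppose that $w_i=\mathbf r^\top\mathbf z_i$ for all $i\in S$. Give both examples of row $l$ the dual weight $r_l/2$. These weights are feasible and have objective value $\|\mathbf w\|^2+\|\mathbf r\|^2=J(\mathbf w,0)$, so they maximize $F_S$. The scores are $(\mathbf r^\top\mathbf z_i)^2$.

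For $S=G_0$, take $w_i=\mu/(2a_0)$ with $\mu=\gamma n/(1+\gamma n)=1-o(1)$. Then $\mathbf r$ equals $1-\mu$ on the old rows and $1$ on the new rows. Therefore

$$\mathbf r^\top\mathbf z_i=\begin{cases}(a_0/\gamma)\,\mu=w_i,&i\in G_0,\\(a_0/\gamma)\big((1-\varepsilon)\mu+(1-2\varepsilon)\gamma n'\big),&i\in G_1.\end{cases}$$

For large $\kappa$, the second number is positive and smaller than the first.

For $S=G_1$, take $w_i=\nu/(2Ra')$, where $\nu=\Gamma/(1+\Gamma)$ and $\Gamma=2Ra'^2n'\ge(1-2\varepsilon)^2\sqrt R$. The old rows have margin $\nu(1-\varepsilon)/(1-2\varepsilon)$, which exceeds one for large $\kappa$. Thus $\mathbf r$ vanishes on the old rows and equals $1-\nu$ on the new rows. It follows that $\mathbf r^\top\mathbf z_i=a'n'(1-\nu)=w_i>0$ on $G_1$, and $\mathbf r^\top\mathbf z_i=0$ on $G_0$.

By Lemma 4, the budgets $2$ and $2R$ are tie-free, with outputs $G_0$ and $G_1$.

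**Every ranking loses at one of them.** If $R_2\ne G_0$, then $R_2$ holds at most half of $G_0$ and at most a fraction $1/R$ of $G_1$. Eqs. (6) and (15) give $f(R_2)=O(\kappa^{-3/4})$. By Eq. (20), the ratio at budget $2$ is $\Omega(\kappa^{3/4})$.

If $R_2=G_0$, then $R_{2R}$ misses a fraction $1/R$ of $G_1$. Eqs. (6) and (16), with $\kappa-1$ in place of $\kappa$, give

$$f(R_{2R})\le\kappa^{-3/4}+1+\frac{R^2}{\kappa-1}=2+o(1).$$

By Eq. (20), the ratio at budget $2R$ is at least $(1-2\varepsilon)^2\sqrt\kappa/(2+o(1))$. Since $\varepsilon$ can be arbitrarily small, the claim follows. ■

## References

Bernstein, A., Disser, Y., Groß, M., & Himburg, S. (2022). General bounds for incremental maximization. *Mathematical Programming*, *191*, 953–979.

Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., & Lutz, A. (2026). Incremental submodular maximization: Better than greedy. arXiv:2606.28558.

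Cohen, E., Duffield, N., Kaplan, H., Lund, C., & Thorup, M. (2011). Efficient stream sampling for variance-optimal estimation of subset sums. *SIAM Journal on Computing*, *40*(5), 1402–1431.

Cover, T. M., & Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, *7*(9), 657–661.

Das, A., & Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML'11*.

Disser, Y., Klimm, M., Schewior, K., & Weckbecker, D. (2023). Incremental maximization via continuization. arXiv:2305.01310.

Disser, Y., & Weckbecker, D. (2025). Incremental maximization for a broad class of objectives. In *ESA'25* (LIPIcs 351, Article 92).

Hu, H., Grubb, A., Bagnell, J. A., & Hebert, M. (2016). Efficient feature group sequencing for anytime linear prediction. In *UAI'16*. arXiv:1409.5495.

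Pilanci, M., Wainwright, M. J., & El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. *Mathematical Programming*, *151*(1), 63–87.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique.

Shalev-Shwartz, S., Srebro, N., & Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, *20*(6), 2807–2832.

Tillé, Y. (1996). An elimination procedure for unequal probability sampling without replacement. *Biometrika*, *83*(1), 238–241.

Xu, Z., Jin, R., Ye, J., Lyu, M. R., & King, I. (2009). Non-monotonic feature selection. In *ICML'09* (pp. 1145–1152).

Yang, H., Xu, Z., Lyu, M. R., & King, I. (2015). Budget constrained non-monotonic feature selection. *Neural Networks*, *71*, 214–224.

Yi, S., & Li, Y. (2026). Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.
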